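# A min–max formula with one arborescence and an O(m + n log n) algorithm for the inverse arborescence problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2021, Frank and Hajdu gave a min–max formula and an $O(mn)$ algorithm for the $\ell_1$-smallest change of edge costs that turns a prescribed spanning arborescence $F_0$ of a digraph into a cheapest one. We show that this smallest change equals the cost of $F_0$ minus the cost of a cheapest arborescence in an explicit digraph on the same nodes. As a consequence, the inverse problem is solved in $O(m+n\log n)$ time by a single cheapest arborescence computation. The formula extends to the case when $F_0$ is a union of $k$ edge-disjoint arborescences and the norm has non-negative integer weights. If the weights on $F_0$ are at most $K$, we solve this version in $O(kK(m+kn\log n)\log^2 m)$ time. Both algorithms are deterministic and accept real costs.

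**Keywords:** Inverse combinatorial optimization, Arborescence, Min–max theorem, Centroid decomposition

## 1. Introduction

Let $D=(V,A)$ be a loopless digraph with $n$ nodes and $m$ edges, and let $r_0$ be a node that no edge enters. An **arborescence** will always mean a spanning tree whose edges are directed away from $r_0$. A **$k$-arborescence** is a union of $k$ edge-disjoint arborescences. A cheapest arborescence can be found by the contraction method of Chu and Liu [6] and Edmonds [7], which Gabow, Galil, Spencer and Tarjan [18] implemented in $O(m+n\log n)$ time.

The input of the **inverse arborescence problem** is an arborescence $F_0$ of $D$ and a cost-function $w_0:A\to\mathbf R_+$. Among the functions $w:A\to\mathbf R$ for which $F_0$ is a cheapest arborescence, we seek one of smallest **deviation** $\sum_{a\in A}|w(a)-w_0(a)|$. Let $\mu^*$ denote this minimum. The assumption $w_0\ge0$ is harmless, since a constant may be added to all costs.

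Hu and Liu [20] solved the problem in strongly polynomial time. Frank and Hajdu [10] found a simple $O(mn)$ algorithm and proved that

$$\mu^*=\max\{\tilde w_0(F_0)-\tilde w_0(L)\},\tag{1.1}$$

where $\tilde w_0$ denotes total cost and $L\subseteq A$ must enter every subset of $V-r_0$ that $F_0$ enters exactly once. Recently, Frank and Horváth [11] expressed $\mu^*$ as the maximum of $2\tilde w_0(F_0)-\tilde w_0(F_1)-\tilde w_0(F_2)$ over pairs of arborescences with $F_0\subseteq F_1\cup F_2$. Their algorithm uses the same greedy method and does not improve the running time. Weighted norms and $k$-arborescences are covered by the work of Cai and Li [4], who reduced inverse matroid intersection to a minimum cost circulation problem. In our setting, the underlying exchange graph may have $\Theta(kmn)$ edges.

For shortest paths and for assignments, the inverse problem reduces to the forward problem; see Ahuja and Orlin [1]. For arborescences, $\mu^*$ can exceed the gap between $F_0$ and a cheapest arborescence of $D$ [11]. We show that this discrepancy disappears if the tail of each edge $uv$ may slide along the undirected $F_0$-path from $u$ to $v$. We call the resulting edges shadows. Our main result (Theorem 5.2) states that $\mu^*$ is exactly the gap between $F_0$ and a cheapest arborescence of shadows, and that an optimal $w$ can be computed in $O(m+n\log n)$ time. This matches the bound of [18] for the forward problem, and it is linear when $m=\Omega(n\log n)$.

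Theorem 5.3 extends the formula to $k$-arborescences and to the deviation $\sum_a c(a)|w(a)-w_0(a)|$ with non-negative integer weights $c$. If $c\le K$ on $F_0$, an optimal $w$ is computed in $O(kK(m+kn\log n)\log^2m)$ time, which is near-linear for bounded $k$ and $K$. General duality theorems for inverse problems appear in [1] and in Frank and Murota [13]. Our contribution is the description of the dual objects as arborescences of shadows, together with the two algorithms.

We borrow several ideas. The term shadow comes from undirected tree augmentation [9], where Frederickson and JáJá [14] used cheapest arborescences to obtain approximate solutions. Section 3 adapts the standard technique of composing tree paths from a few stored paths [2,5,23]. Section 4 uses a flow formulation in the spirit of [4] and organizes the augmentations along separators, as Lipton and Tarjan [21] did for planar matchings. Centroids were applied to submodular flows by Gabow [17]. For the forward $k$-arborescence problem, Zhou [24] recently obtained an $\tilde O(km+k^4n)$ algorithm that also relies on keeping augmenting paths local.

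### 1.1. Terminology and notation

The edge $uv$ has **tail** $u$ and **head** $v$. It **enters** $Z$ if $v\in Z$ and $u\notin Z$. For an edge-set $F$, let $\varrho_F(Z)$ count its edges entering $Z$. For a vector $x$ on $A$, let $\varrho_x(Z)$ be the sum of $x$ over the edges entering $Z$, and let $\tilde x(F):=\sum[x(a):a\in F]$. The incidence vector of $F_0$ is $\chi$. In a tree $T$, the undirected path between $u$ and $v$, and also its node-set, is denoted by $T[u,v]$.

A **centroid decomposition** of a tree is a hierarchy of connected node-sets called **parts**, starting from the whole node-set. In each part $C$ we choose a **centre** $t$ whose deletion leaves components of size at most $|C|/2$. These components are the **children** of $C$, and we write $C=C(t)$. The hierarchy has depth $O(\log n)$ and can be built in $O(n\log n)$ time. If $t$ lies in a part $C$, then $C(t)\subseteq C$. A connected node-set contains the centre of the smallest part including it.

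Our algorithms only add, subtract and compare costs, each in unit time. Lowest common ancestors in a rooted tree are found in constant time after linear preprocessing [19].

## 2. Arborescences and shadows

### 2.1. Known results on arborescences

Let $w\ge0$ be a cost-function. A **dual solution** is a non-negative function $y$ on the non-empty subsets of $V-r_0$ such that

$$\sum[y(Z):a\text{ enters }Z]\le w(a)\quad\text{for every edge }a.$$

Its **value** $\sum_Z y(Z)$ is a lower bound on the cost of every arborescence. We call $y$ **laminar** if any two sets in its support are disjoint or nested. Such a support is stored as its inclusion forest.

**Theorem 2.1** (Bock [3], Fulkerson [15]; Gabow et al. [18]). *If $D$ has an arborescence and $w\ge0$, then the minimum cost of an arborescence equals the maximum value of a dual solution. A cheapest arborescence and a laminar optimal dual solution, integer-valued if $w$ is, can be computed in $O(m+n\log n)$ time.* ■

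The dual solution is read off from the contraction algorithm. Its sets are the singletons and the contracted sets avoiding $r_0$, and $y(Z)$ is the reduced cost of the edge selected to enter $Z$.

**Theorem 2.2** (Edmonds [8]; see [22, Chapter 53]). *A digraph $D$ includes a $k$-arborescence if and only if $\varrho_A(Z)\ge k$ for every non-empty $Z\subseteq V-r_0$. The convex hull of the incidence vectors of its $k$-arborescences is*

$$\{\xi:\ 0\le \xi\le1,\ \ \varrho_\xi(v)=k\ \ (v\in V-r_0),\ \ \varrho_\xi(Z)\ge k\ \ (\emptyset\ne Z\subseteq V-r_0)\}.\tag{2.1}$$

■

### 2.2. Convex sets and shadows

Let $F_0$ be a $k$-arborescence. Ignoring directions, partition it into spanning trees $T_1,\dots,T_k$. A non-empty set $Z\subseteq V$ is **convex** if it is connected in every $T_i$. Equivalently, $Z$ induces exactly $k(|Z|-1)$ edges of $F_0$, so the notion does not depend on the partition. For $Z\subseteq V-r_0$, convexity means $\varrho_{F_0}(Z)=k$.

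The singletons and $V$ are convex. If two convex sets meet, then their intersection and union are convex. Hence the two ends of an edge $a=uv\in A$ lie in a unique smallest convex set, the **hull** $\langle a\rangle$. For $k=1$, it is the $F_0$-path between $u$ and $v$.

A **shadow** of $a=uv$ is an edge $zv$ with $z\in\langle a\rangle-v$. It has cost $w_0(a)$, and $a$ is its **origin**. The **shadow digraph** $\hat D$ has node-set $V$ and contains all shadows of all edges of $D$. Shadows of different origins count as different edges.

The maximal convex subsets of a non-empty set $Z$ form a partition of $Z$. We call them the **pieces** of $Z$.

**Claim 2.3.** *(i) If a shadow of $a$ enters a convex set, then so does $a$. (ii) If $a$ enters a piece of $Z$, then $\langle a\rangle\not\subseteq Z$.*

**Proof.** A convex set containing both ends of $a$ includes $\langle a\rangle$, which gives (i). If $a$ enters a piece $X$, then $X\cup\langle a\rangle$ is convex and larger than $X$, so it is not a subset of $Z$. ■

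The next lemma is essentially an application of the version of Edmonds' theorem for directed hypergraphs [12]. We include the short argument.

**Lemma 2.4.** *Let $\kappa$ be a positive integer, and let $x:A\to\mathbf Z_+$ satisfy $\varrho_x(v)=\kappa$ for every $v\in V-r_0$. The following are equivalent.*

*(i) $\varrho_x(Z)\ge\kappa$ for every convex $Z\subseteq V-r_0$.*

*(ii) A $\kappa$-arborescence can be formed by taking $x(a)$ shadows of each edge $a$, repetitions allowed.*

**Proof.** By Claim 2.3(i), (ii) implies (i). Assume (i). Build a digraph on $V$ and new nodes $h_a$ $(a\in A)$. It has $\kappa$ parallel edges from each node of $\langle a\rangle$ to $h_a$, and $x(a)$ parallel edges from $h_a$ to the head of $a$.

Let $Z$ be a non-empty node-set avoiding $r_0$. If some $h_a\in Z$ has $\langle a\rangle\not\subseteq Z$, then at least $\kappa$ edges enter $Z$. Otherwise $Z\cap V$ is non-empty; let $X$ be one of its pieces. By Claim 2.3(ii), $h_a\notin Z$ for every $a$ entering $X$. Thus at least $\varrho_x(X)\ge\kappa$ edges enter $Z$.

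Theorem 2.2 gives $\kappa$ disjoint arborescences, and together they use every edge with head in $V$. In each of them, replace every edge $h_av$ by the edge from the parent of $h_a$ to $v$, and delete the new nodes. This yields (ii). ■

## 3. Algorithm for the shadow digraph

In this section $k=1$, and $T$ is the tree underlying $F_0$. The digraph $\hat D$ may have $\Theta(mn)$ edges, so we replace it by a smaller one.

### 3.1. Models

A **model** is a digraph $H$ with edge costs on a node-set $V\cup W$, in which every node $h$ has a non-empty **label** $S(h)\subseteq V$. We require that $S(v)=\{v\}$ for $v\in V$ and that the following hold.

**(M1)** $W$ induces an acyclic digraph. The edges entering a node $h\in W$ have cost $0$, and $S(h)$ is the union of the labels of their tails.

**(M2)** Every edge $hv$ with $v\in V$ has a recorded origin $a\in A$ with head $v$. Its cost is $w_0(a)$, and $S(h)\subseteq\langle a\rangle$.

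**(M3)** For every shadow $zv$ of an edge $a$, there is an edge $hv$ of cost at most $w_0(a)$ with $z\in S(h)$.

By (M1), a node $z\in V$ belongs to $S(h)$ precisely when there is a dipath from $z$ to $h$ whose other nodes lie in $W$. By (M3), therefore, every node of $H$ is reachable from $r_0$.

**Lemma 3.1.** *A cheapest arborescence and a laminar optimal dual solution of a model can be converted in linear time into a cheapest arborescence and a laminar optimal dual solution of $\hat D$.*

**Proof.** Let $B_H$ and $y_H$ be the given solutions. For $v\in V-r_0$, let $hv$ be the edge of $B_H$ entering $v$, and let $z$ be the nearest proper ancestor of $v$ in $B_H$ that belongs to $V$. Then $z\in S(h)$, so by (M2) there is a shadow $zv$ of the same cost as $hv$. These shadows form an arborescence $B$ of $\hat D$ with the same cost as $B_H$.

If $y_H(Z)>0$, then no edge of cost $0$ enters $Z$. Hence $h\in Z$ implies $S(h)\subseteq Z$, and in particular $Z\cap V\ne\emptyset$. Put
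$$y(X):=\sum[y_H(Z):Z\cap V=X].$$
This function is laminar and has the same value as $y_H$.

Consider a shadow $zv$ and the edge $hv$ given by (M3). If $y_H(Z)>0$ and $zv$ enters $Z\cap V$, then $h\notin Z$, so $hv$ enters $Z$. Thus $y$ is a dual solution of $\hat D$. Its value equals the cost of $B$, so both are optimal. ■

### 3.2. A small model

**Lemma 3.2.** *A model with $O(n)$ nodes and $O(m+n\log n)$ edges can be built in $O(m+n\log n)$ time.*

**Proof.** Root $T$ at $r_0$ and let $b:=\lceil\log_2n\rceil$. Going upwards from the leaves, mark a node if it is connected through unmarked nodes to at least $b$ nodes of its own subtree, itself included. At most $n/b$ nodes get marked. Then mark all lowest common ancestors of pairs of marked nodes, and mark $r_0$. The resulting set $M$ is closed under lowest common ancestors, and $|M|\le 2n/b+1$.

Call the components of $T-M$ **cells**, and call the marked neighbours of a cell its **gates**. A cell has fewer than $b$ nodes. It has one gate above it and at most one below it, since the lowest common ancestor of two lower gates would lie in the cell.

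Let $T_M$ be the tree on $M$ in which each node of $M-r_0$ is joined to its nearest marked proper ancestor. For $s,t\in M$, the marked nodes of $T[s,t]$ form the path $T_M[s,t]$. Fix a centroid decomposition of $T_M$.

*The nodes of $W$.* Each new node is written $[u,s]$ and has label $T[u,s]$. The symbol $[s,s]$ stands for $s$ itself. There are two kinds.

- For $u$ in a cell and $s$ a gate of that cell, create $[u,s]$. It receives edges from $u$ and $[u',s]$, where $u'$ follows $u$ on $T[u,s]$.
- For each part of $T_M$, with centre $t$, and each $s\ne t$ in this part, create $[s,t]$. It receives edges from $s$, $[u',s']$ and $[s',t]$, where $s'$ follows $s$ on $T_M[s,t]$ and $u'$ follows $s$ on $T[s,t]$.

These edges have cost $0$. Labels grow strictly along them, and (M1) holds. There are at most $2n$ nodes of the first kind and at most $|M|(1+\log_2|M|)=O(n)$ of the second.

*Edges whose ends are not in a common cell.* For such an edge $a=uv$, let $s$ and $s'$ be the first and last marked nodes of $T[u,v]$. Let $t$ be the centre of the smallest part of $T_M$ containing both. Then
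$$\langle a\rangle=T[u,s]\cup T[s,t]\cup T[s',t]\cup T[v,s'].$$
Add edges with origin $a$ from $[u,s]$, $[s,t]$, $[s',t]$ and $[v,s']$ to $v$, omitting loops.

The node $s$ is $u$ if $u$ is marked, and otherwise it is the unique gate of the cell of $u$ lying on $T[u,v]$. The same applies to $s'$ and $v$. Hence $s$, $s'$ and $t$ are found by a constant number of lowest common ancestor queries in $T$ and in the hierarchy of parts.

*Edges inside a cell.* Let $v$ belong to a cell $Q$. For each $z\in Q-v$, find a cheapest edge $a=uv$ with $u\in Q$ and $z\in T[u,v]$. If one exists, add $zv$ with origin $a$. After rooting $Q$ at $v$, all these minima are obtained in one pass from the leaves, in $O(b+\varrho_A(v))$ time. Altogether this adds at most $nb$ edges in $O(m+nb)$ time.

Properties (M2) and (M3) hold by construction in both cases. ■

## 4. Algorithm for weights and $k$-arborescences

Let $F_0$ be a $k$-arborescence and let $c:A\to\mathbf Z_+$. Let $K\ge1$ be an integer with $c\le K$ on $F_0$, and put $\kappa:=kK$. Define $l:=K-c$ on $F_0$ and $l:=0$ on $A-F_0$. An integer vector $x$ on $A$ is **admissible** if

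$$l\le x\le l+c,\qquad \varrho_x(v)=\kappa\ \ (v\in V-r_0),\qquad \varrho_x(Z)\ge\kappa\ \ (Z\subseteq V-r_0\text{ convex}).$$

This section proves the following result, which is needed only for Theorem 5.3.

**Theorem 4.1.** *In $O(kK(m+kn\log n)\log^2m)$ time one can compute an admissible vector $x$ and a function $\omega:A\to\mathbf R$, integer-valued if $w_0$ is, such that:*

*(a) $F_0$ is a cheapest $k$-arborescence with respect to $\omega$;*

*(b) $\omega(a)>w_0(a)$ implies $x(a)=l(a)+c(a)$, and $\omega(a)<w_0(a)$ implies $x(a)=l(a)$;*

*(c) $\omega\cdot(x-K\chi)\le0$.*

The trees $T_1,\dots,T_k$ can be found in $O(k^2n\log n)$ time by the algorithm of Gabow [16]. We fix a centroid decomposition of each of them and put $T:=T_1$. Unless another tree is named, parts are parts of $T$. For $a\in A$, let $P_a$ be the set of edges of $T$ induced by $\langle a\rangle$. It is a subtree spanning $\langle a\rangle$.

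The plan is to distribute each amount $x(a)$ among the edges of $P_a$, giving at most $\kappa$ to each edge of $T$. To avoid confusion, the edges of the auxiliary networks are called **links**.

### 4.1. The network

We first represent all hulls by reachability in a sparse digraph $G$. It encodes the cyclic scanning of [16]; Zhou [24] uses a search graph of the same size for the same purpose.

The digraph $G$ has a node $[a]$ for each $a\in A$. It also has a node $(i,v,t)$ whenever $v\ne t$ lies in the part of $T_i$ with centre $t$. Let $e$ be the first edge of $T_i[v,t]$ and $v'$ its other end. Then $(i,v,t)$ has a link to $[e]$ and, if $v'\ne t$, a link to $(i,v',t)$.

For $a=uv$, put $j:=1$ if $a\notin F_0$, and $j:=i+1$ if $a\in T_i$, with indices taken cyclically. Let $t$ be the centre of the smallest part of $T_j$ containing $u$ and $v$. The node $[a]$ has links to those of $(j,u,t)$ and $(j,v,t)$ that exist. These two chains lead from $[a]$ to the nodes $[e]$ with $e$ on $T_j[u,v]$. The size of $G$ is $O(m+kn\log n)$.

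**Claim 4.2.** *For $e\in F_0$, the node $[e]$ is reachable from $[a]$ if and only if both ends of $e$ lie in $\langle a\rangle$.*

**Proof.** Let $R$ be the set of edges $e\in F_0$ with $[e]$ reachable from $[a]$. Since $\langle a\rangle$ is connected in every $T_i$, all edges of $R$ lie inside $\langle a\rangle$.

The ends of each edge of $R\cap T_i$ are joined by a path in $R\cap T_{i+1}$. Going around cyclically, we see that the $k$ forests $(V,R\cap T_i)$ have the same components, which are therefore convex. One component contains both ends of $a$, and so it equals $\langle a\rangle$. Hence $R$ contains every edge of every $T_i$ inside $\langle a\rangle$. ■

For a node $h$ of $G$, let $U(h)$ be the set of ends of the edges $e\in F_0$ with $[e]$ reachable from $h$. Then $U([a])=\langle a\rangle$, and $U(i,v,t)$ is the union of the hulls of the edges of a path. So $U(h)$ is always convex. The **home** of $h$ is the centre of the smallest part including $U(h)$. It belongs to $U(h)$, and for every part $C$,

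$$\text{the home of }h\text{ is in }C\iff U(h)\subseteq C.\tag{4.1}$$

All homes are found in time linear in the size of $G$. Take the nodes $t\in V$ in order of increasing depth of $C(t)$. Search backwards from the nodes $[e]$ with $e\in F_0$ incident to $t$, visiting only nodes that have no home yet, and give them home $t$.

The network $N$ consists of $G$ and the following further nodes:

- a sink $\sigma$, and a **slot** $\bar e$ for each $e\in T$;
- each $v\in V$, with home $v$;
- each $a\in A$, whose home is the head of $a$;
- an **exit node** $(v,t)$, with home $v$, for each $t\in V$ and $v\in C(t)-t$.

For each $a\in A$ with head $v$, there is a link $v\to a$ of capacity $c(a)$ and cost $w_0(a)$. Each slot has a link to $\sigma$ of capacity $\kappa$ and cost $0$. All other links are **free**, that is, they have infinite capacity and cost $0$. They are:

- the links of $G$, and $[e]\to\bar e$ for $e\in T$;
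- $(v,t)\to\bar e$ and, if $v'\ne t$, $(v,t)\to(v',t)$, where $e$ is the first edge of $T[v,t]$ and $v'$ is its other end;
- $a\to[a]$ and, if $v\ne t$, $a\to(v,t)$, where $v$ is the head of $a$ and $t$ is the home of $[a]$.

The size of $N$ is $O(m+kn\log n)$. The **full supply** of $a\in A$ is $l(a)$. The full supply of $v\in V$ is the sum of $c(f)$ over the edges $f\in F_0$ entering $v$. Other nodes have no supply. Thus the nodes with home $v$ have total full supply $\kappa$ if $v\ne r_0$, and $0$ if $v=r_0$.

A **flow** for given supplies sends them to $\sigma$ within the capacities. Its **load** $x(a)$ is the amount leaving the node $a$.

### 4.2. Subnetworks

For a part $C$, let $N_C$ be the subnetwork induced by $\sigma$, the nodes with home in $C$, and the slots of the edges of $T$ having an end in $C$. An edge of $T$ with exactly one end in $C$ is a **boundary edge**, and its slot is a **boundary slot**. For $a\in A$ with head in $C$, let $R_C(a)$ be the set of edges whose slots can be reached from $a$ along free links of $N_C$.

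**Claim 4.3.** *The set $R_C(a)$ is a non-empty subtree of $T$ incident to the head of $a$. It equals $P_a$ if $\langle a\rangle\subseteq C$, and it contains a boundary edge otherwise.*

**Proof.** Let $v$ be the head of $a$ and $t$ the home of $[a]$. If $\langle a\rangle\subseteq C$, then by (4.1) all nodes of $G$ reachable from $[a]$ belong to $N_C$. By Claim 4.2, they lead exactly to the slots of $P_a$. The exit nodes add nothing, because $T[v,t]\subseteq\langle a\rangle$.

Otherwise $t\notin C$, and $[a]$ is not in $N_C$. Then $R_C(a)$ is the initial segment of $T[v,t]$ that ends with the first edge leaving $C$. ■

Let $N_C^\infty$ arise from $N_C$ by giving infinite capacity to the links from boundary slots to $\sigma$. The next lemma is what allows us to treat the parts separately.

**Lemma 4.4.** *Give each node of $N_C$ an integer supply between $0$ and its full supply. Then $N_C$ and $N_C^\infty$ both admit a flow, and their minimum costs are equal.*

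**Proof.** Let $x\ge0$ be a vector on the edges with head in $C$, with $\varrho_x(v)\le\kappa$ for $v\in C$. By the supply–demand form of Hall's theorem, the amounts $x(a)$ can be sent along free links to the slots, at most $\kappa$ to each, if and only if

$$\sum[x(a):R_C(a)\subseteq Y]\le\kappa|Y|\tag{4.2}$$

for every set $Y$ of edges with slots in $N_C$. Since each $R_C(a)$ is connected, it suffices to consider subtrees $Y$.

If such a $Y$ contains a boundary edge, then at most $|Y|$ of its $|Y|+1$ nodes lie in $C$. Every edge counted in (4.2) has its head among these nodes, so (4.2) holds automatically.

If $Y$ contains no boundary edge, then (4.2) holds for the load of every flow in $N_C^\infty$. Hence any such flow can be rerouted into a flow of $N_C$ without changing it on the links $v\to a$. Its cost stays the same.

It remains to find one flow. Send the supply of each $v\in C$ along the links $v\to f$ with $f\in F_0$. The resulting amounts satisfy $x\le K\chi$. Let $Y$ be a subtree without boundary edges. If $R_C(f)\subseteq Y$, then $R_C(f)=P_f$, so both ends of $f$ are nodes of $Y$. At most $k|Y|$ edges of $F_0$ have this property, and (4.2) follows. ■

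### 4.3. The algorithm

Given a potential $\varphi$ on the nodes, the **reduced cost** of a link $g\to h$ is its cost plus $\varphi(h)-\varphi(g)$. An integer flow in $N_C$ and a potential $\varphi$ form a **good pair** if the following hold.

**(G1)** Unsaturated links have non-negative reduced cost, and links carrying flow have non-positive reduced cost.

**(G2)** $\varphi\ge0$, and $\varphi$ vanishes at $\sigma$ and at every boundary slot.

Condition (G1) is the usual certificate that a flow is cheapest for its supplies. It implies that $\varphi$ does not decrease along a free link. By (G2), a node therefore has potential $0$ if it reaches a boundary slot along free links.

We compute a good pair for the full supplies in every $N_C$, treating children before parents. Let $C$ have centre $t$.

**Merging step.** The networks of the children of $C$ share only $\sigma$. Take the union of their good pairs. Give potential $0$ to the remaining nodes of $N_C$ and flow $0$ to the remaining links, which we call **new**.

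**Augmenting step.** Raise the supplies of the nodes with home $t$ from $0$ to their full values, one unit at a time. To raise the supply of $s$, compute by Dijkstra's algorithm the distances $d$ from $s$ in the residual network, with respect to reduced costs. Send one unit along a shortest path to $\sigma$, and replace each $\varphi(h)$ by

$$\varphi(h)+\max\{0,\ d(\sigma)-d(h)\}.\tag{4.3}$$

**Lemma 4.5.** *Both steps produce good pairs.*

**Proof.** Consider the merging step. A boundary slot of $C$ either is a boundary slot of a child or belongs to no child's network. Hence (G2) holds. Costs and potentials are non-negative, so for (G1) it suffices to show that the tail of each new link has potential $0$.

This is clear unless the tail belongs to $N_{C'}$ for a child $C'$. In that case the link leaves $N_{C'}$. By construction and (4.1), there are only two such kinds of link. One is $a\to[a]$ with $\langle a\rangle\not\subseteq C'$, and then $a$ reaches a boundary slot of $C'$ by Claim 4.3. The other is $(v,t')\to(v',t')$ with $v\in C'$ and $v'\notin C'$, and then $(v,t')$ has a free link to a boundary slot of $C'$. In both cases the tail has potential $0$.

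Now consider one augmentation. By Lemma 4.4, a flow exists for the increased supply, so $d(\sigma)$ is finite. The update is the standard step of the successive shortest path method and preserves (G1). It also preserves $\varphi\ge0$ and $\varphi(\sigma)=0$. It remains to show that $d(\bar e)\ge d(\sigma)$ for every boundary slot $\bar e$.

The links from boundary slots to $\sigma$ have reduced cost $0$, so the pair before the augmentation satisfies (G1) in $N_C^\infty$ as well. In either network, the extra unit raises the minimum cost by $\varphi(s)$ plus the residual distance from $s$ to $\sigma$. By Lemma 4.4, this distance equals $d(\sigma)$ in $N_C^\infty$ too. But in $N_C^\infty$ it is at most $d(\bar e)$, since $\bar e\to\sigma$ is unsaturated there. Thus (4.3) leaves $\varphi(\bar e)=0$. ■

**Proof of Theorem 4.1.** Each part needs at most $\kappa$ runs of Dijkstra's algorithm in $N_C$. The networks of the parts of any one depth have total size $O(m+kn\log n)$, and there are $O(\log n)$ depths. This gives the time bound.

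Consider the final good pair in $N_V=N$, where $R_V(a)=P_a$ for all $a$. Let $x$ be its load. The bounds on $x$ and the equations $\varrho_x(v)=\kappa$ hold by construction. If $Z\subseteq V-r_0$ is convex, the edges of $D$ induced by $Z$ send all their load to the slots of the $|Z|-1$ edges of $T$ inside $Z$. Hence $\varrho_x(Z)\ge\kappa|Z|-\kappa(|Z|-1)=\kappa$, and $x$ is admissible.

For $e\in T$ and for $a\in A$ with head $v$, define

$$p(e):=\varphi(\bar e),\qquad q(a):=\min\{p(e):e\in P_a\},\qquad \omega(a):=\varphi(v)-q(a).$$

The values $q(a)$ are obtained within the time bound by searching backwards along free links from the slots, in increasing order of $p$ and without revisiting nodes. All these numbers are integers if $w_0$ is integer-valued.

We have $\varphi(a)\le q(a)$, and $\varphi$ is constant along free links that carry flow. Hence every unit leaving $a$ arrives at a slot $\bar e$ with
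$$p(e)=q(a)=\varphi(a).\tag{4.4}$$
The reduced cost of $v\to a$ is therefore at most $w_0(a)-\omega(a)$, with equality if $x(a)>0$. Now (b) follows from (G1).

For $\theta>0$, let $A_\theta:=\{a:q(a)\ge\theta\}$ and $E_\theta:=\{e\in T:p(e)\ge\theta\}$. Take the hulls of the edges in $A_\theta$ and repeatedly unite sets that meet. This gives disjoint convex sets $Z_1,\dots,Z_j$. Every edge of $T$ inside some $Z_i$ belongs to some $P_a$ with $a\in A_\theta$, and hence to $E_\theta$. It follows that $A_\theta$ consists exactly of the edges of $D$ induced by the sets $Z_i$. For every $k$-arborescence $F$, therefore,

$$|F\cap A_\theta|\le k\sum_i(|Z_i|-1)=|F_0\cap A_\theta|\le k|E_\theta|.$$

Integration over $\theta>0$ gives

$$\tilde q(F)\le\tilde q(F_0)\le k\,\tilde p(T).\tag{4.5}$$

Since $\tilde\omega(F)=k\sum_{v\in V-r_0}\varphi(v)-\tilde q(F)$, statement (a) follows.

Finally, the total supply is $\kappa(n-1)$, so every slot receives exactly $\kappa$ units. By (4.4), $q\cdot x=\kappa\tilde p(T)$. The vectors $x$ and $K\chi$ have the same in-degrees, so (4.5) yields
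$$\omega\cdot(x-K\chi)=K\tilde q(F_0)-\kappa\tilde p(T)\le0.$$
This is (c). ■

## 5. Solution to the inverse problems

### 5.1. Min–max theorem and algorithm for one arborescence

Both formulas use the same lower bound, which we state in the setting of Section 4.

**Proposition 5.1.** *If $x$ is admissible and $F_0$ is a cheapest $k$-arborescence with respect to $w$, then*
$$\sum_{a\in A}c(a)|w(a)-w_0(a)|\ \ge\ K\tilde w_0(F_0)-w_0\cdot x.$$

**Proof.** Let $\delta:=x-K\chi$. Then $\delta\le0$ on $F_0$, $\delta\ge0$ elsewhere, and $|\delta(a)|\le c(a)$ for all $a$. Also $\varrho_\delta(v)=0$ for every node $v$, and $\varrho_\delta(Z)\ge0$ whenever $Z\subseteq V-r_0$ has $\varrho_{F_0}(Z)=k$. Hence $\chi+\varepsilon\delta$ lies in the polytope (2.1) for small $\varepsilon>0$, and so $w\cdot\delta\ge0$. Consequently,
$$-w_0\cdot\delta\le(w-w_0)\cdot\delta\le\sum_a c(a)|w(a)-w_0(a)|.\qquad\blacksquare$$

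We can now prove the main result.

**Theorem 5.2.** *Let $F_0$ be an arborescence of $D$ and let $w_0\ge0$. Then*

$$\mu^*=\max\{\tilde w_0(F_0)-\tilde w_0(B):\ B\text{ an arborescence of }\hat D\}.\tag{5.1}$$

*A maximizer $B$ and an optimal cost-function $w^*$ can be computed deterministically in $O(m+n\log n)$ time. This $w^*$ satisfies $0\le w^*\le w_0$, agrees with $w_0$ outside $F_0$, and is integer-valued if $w_0$ is.*

**Proof.** Let $B$ be an arborescence of $\hat D$. Its edges have distinct heads, and so distinct origins. By Claim 2.3(i), the incidence vector of these origins is admissible for $k=K=1$ and $c\equiv1$. Proposition 5.1 shows that $\mu^*$ is at least the maximum in (5.1).

For the converse, let $B^*$ be a cheapest arborescence of $\hat D$, and let $y$ be a laminar optimal dual solution of $\hat D$. Define
$$y'(X):=\sum[y(Z):X\text{ is a piece of }Z].$$
The value of $y'$ is at least that of $y$, with equality only if every set in the support of $y$ is convex.

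We claim that $y'$ is a dual solution of $D$ with respect to $w_0$. Fix $a=uv$, and consider the sets $Z$ in the support of $y$ that have a piece entered by $a$. Each has exactly one such piece. They all contain $v$, so they form a chain. If the chain is non-empty, then by Claim 2.3(ii) its largest member misses a node $z\in\langle a\rangle$. The shadow $zv$ enters all members of the chain, so their $y$-values sum to at most $w_0(a)$. This proves the claim.

As in [10], we lower the costs on $F_0$ until their dual constraints hold with equality:

$$w^*(a):=\begin{cases}\sum[y'(X):a\text{ enters }X]&\text{if }a\in F_0,\\ w_0(a)&\text{if }a\in A-F_0.\end{cases}\tag{5.2}$$

Then $0\le w^*\le w_0$, and $y'$ is a dual solution with respect to $w^*$. Exactly one edge of $F_0$ enters each set in the support of $y'$, so $\tilde w^*(F_0)$ equals the value of $y'$. Thus $F_0$ is a cheapest arborescence of $D$ with respect to $w^*$. The deviation of $w^*$ is

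$$\tilde w_0(F_0)-\sum_Xy'(X)\ \le\ \tilde w_0(F_0)-\sum_Zy(Z)\ =\ \tilde w_0(F_0)-\tilde w_0(B^*).$$

Together with the lower bound, this proves (5.1) and the optimality of $w^*$. It also forces equality in the last display, so $y'=y$.

By Lemma 3.2, Theorem 2.1 and Lemma 3.1, we obtain $B^*$ and $y$ in $O(m+n\log n)$ time, with $y$ integer-valued if $w_0$ is. The edge of $F_0$ entering a convex set $Z\subseteq V-r_0$ is the one entering the node of $Z$ closest to $r_0$ in $F_0$. These nodes are found for all sets in the support by one pass through the inclusion forest. Hence (5.2) is evaluated in $O(m)$ further time. ■

### 5.2. Weighted deviation and $k$-arborescences

**Theorem 5.3.** *Let $F_0$ be a $k$-arborescence of $D$, let $w_0\ge0$, and let $c:A\to\mathbf Z_+$. Let $K\ge1$ be an integer with $c\le K$ on $F_0$. Then*

$$\min_w\ \sum_{a\in A}c(a)|w(a)-w_0(a)|\ =\ \max_B\ \{K\tilde w_0(F_0)-\tilde w_0(B)\}.\tag{5.3}$$

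*Here $w$ ranges over the real cost-functions for which $F_0$ is a cheapest $k$-arborescence. The maximum is over the $kK$-arborescences $B$ formed from shadows, repetitions allowed, in which the number $x(a)$ of shadows of $a$ satisfies*
$$K-c(a)\le x(a)\le K\quad(a\in F_0),\qquad x(a)\le c(a)\quad(a\in A-F_0).$$
*A minimizer $w^*$, integer-valued if $w_0$ is, and the vector $x$ of a maximizer can be computed deterministically in $O(kK(m+kn\log n)\log^2m)$ time.*

**Proof.** By Lemma 2.4, the vectors $x$ arising from such $B$ are exactly the admissible ones, and $\tilde w_0(B)=w_0\cdot x$. Proposition 5.1 gives $\max\le\min$.

Take $x$ and $\omega$ from Theorem 4.1. Put $w^*:=\min\{w_0,\omega\}$ on $F_0$ and $w^*:=\max\{w_0,\omega\}$ on $A-F_0$. Passing from $\omega$ to $w^*$ can only lower costs on $F_0$ and raise them elsewhere. By (a), $F_0$ is a cheapest $k$-arborescence with respect to $w^*$.

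Let $\delta:=x-K\chi$. By (b), $\delta(a)=-c(a)$ if $a\in F_0$ and $\omega(a)<w_0(a)$, while $\delta(a)=c(a)$ if $a\notin F_0$ and $\omega(a)>w_0(a)$. For every other edge, $w^*(a)=w_0(a)$, and either $\delta(a)=0$ or $\omega(a)=w_0(a)$. Using (c), we get
$$\sum_a c(a)|w^*(a)-w_0(a)|=(\omega-w_0)\cdot\delta\le-w_0\cdot\delta=K\tilde w_0(F_0)-w_0\cdot x.$$
Hence $\min\le\max$, and both $w^*$ and $x$ are optimal. ■

**Remark 5.4.** By Claim 2.3(i), the origins of a maximizer in (5.1) form a maximizer $L$ in (1.1). The certificate of Frank and Hajdu is therefore also available in $O(m+n\log n)$ time.

**Remark 5.5.** The inverse arborescence problem contains the shortest path problem. Take a digraph with non-negative lengths in which $t$ is reachable from $r_0$. Add an edge $r_0t$ whose cost $\Lambda$ exceeds the total length, and add edges $tv$ of cost $0$ for all $v\ne r_0,t$. Let $F_0$ consist of the added edges.

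Every shadow that differs from its origin has tail $t$. An arborescence of $\hat D$ contains a dipath from $r_0$ to $t$, which uses no such shadow. Conversely, any dipath from $r_0$ to $t$ extends to an arborescence at no cost. By (5.1), $\mu^*=\Lambda-\operatorname{dist}(r_0,t)$. Thus any improvement of the time bound in Theorem 5.2 would also improve on the bound of Dijkstra's algorithm for one pair of nodes. We do not claim that the term $n\log n$ is necessary.

**Remark 5.6.** The bound in Theorem 5.3 does not depend on the costs or on the weights outside $F_0$. It is linear in $K$, however, so it is not polynomial when large weights on $F_0$ are written in binary. In that case the reduction of Cai and Li [4] still provides a strongly polynomial algorithm.
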